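\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Incentive Guarantee\\ Behind Nash Welfare in Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of a cake among $n$ strategic agents by the Maximum Nash Welfare (MNW) mechanism.
For piecewise constant valuations, Bei, Tao, Wu, and Yang (WINE'23) proved that its \emph{incentive ratio} is $2$, even without free disposal.

We give a short, self-contained proof of this theorem.
For the upper bound, we move the truthful and the manipulated allocations toward each other by the same step and multiply the two resulting Nash products.
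The calculation consists of two quadratic identities, and it needs no first-order conditions, monotonicity theorems, or limits.
The lower bound follows from the AM--GM inequality on a cake with two homogeneous pieces.

Finally, a variant of the argument shows that the ratio for $n$ agents is exactly $2-1/n$.
This remains true for arbitrary integrable density functions when bundles may be measurable sets.
\end{abstract}

\section{Introduction}

In \emph{cake cutting}, a heterogeneous divisible resource has to be shared among agents who disagree about the worth of its parts.
A leading solution is the Maximum Nash Welfare (MNW) mechanism, which maximizes the product of the agents' values.
Its outcomes are envy-free and Pareto optimal, and nobody loses when the cake grows \cite{Wel85,SHS19}.

The mechanism can, however, be manipulated.
So can every deterministic proportional mechanism, already for piecewise constant valuations \cite{BST23}.
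One therefore asks for the \emph{incentive ratio} \cite{CDZ11}, the largest factor by which a false report can raise an agent's utility.
The main theorem of Bei, Tao, Wu, and Yang \cite{BTWY23} says that for the MNW mechanism and piecewise constant valuations this factor is $2$, even if no cake may be thrown away.

Their proof goes through a detailed study of the structure of MNW allocations.
A more recent argument of Aziz, Lederer, and Vollen \cite{ALV26}, given for budget division, avoids this structure by means of analytic estimates and a third optimum, computed without the manipulator.
Yet the theorem compares only two allocations, each of which maximizes a product.
This suggests a question: \emph{Can the factor $2$ be read off directly from these two maximality properties?}

\subsection{Our Results}

We show that it can.
In Section~\ref{sec:main} we prove the theorem of \cite{BTWY23} in full, for every tie-breaking rule, with and without free disposal, and without invoking any result on fair division.

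Suppose that a lie more than doubles an agent's utility.
We move the truthful allocation a fraction $t$ of the way toward the manipulated one, and the manipulated allocation the same fraction toward the truthful one.
The two values of an honest agent keep their sum and get closer, so their product does not fall.
For an explicit $t$, the corresponding product for the liar grows by a factor of at least $1+t^2$.
Hence one of the two Nash products has increased, which is impossible.

We also simplify the lower bound.
Our instance has two homogeneous pieces, and a single use of the AM--GM inequality determines the outcome under both the true and the false report.

Section~\ref{sec:general} is a supplement on which the main proof does not depend.
It shows that the ratio for $n$ agents is exactly $2-1/n$, matching the lower bound of \cite{BTWY23}.
It also extends this to integrable density functions with measurable bundles.
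Going beyond piecewise constant valuations was proposed as a direction in \cite{BTWY23}, and we do so for the MNW mechanism only.

\subsection{Related Work}

The original proof \cite{BTWY23} uses an interval-by-interval characterization of MNW allocations \cite{BCH17} and resource monotonicity \cite{SHS19}.
It introduces \emph{weakly MNW} allocations, and its key lemma about them is proved in an appendix by transferring cake along trees and cycles of an auxiliary graph.
None of these is needed here.
Our lower bound does keep the idea of theirs, in which the manipulator understates a piece that nobody else wants.
We drop the third piece of their instance and the appeal to the characterization.

The closest work, and the shortest earlier argument that we know of, is \cite[Lemma~1 and Theorem~3]{ALV26}.
It proves the ratio $2$ for budget division with concave utilities, and its upper bound carries over to a cake once allocations can be mixed as in Definition~\ref{def:mix} below.
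That proof has three further ingredients.
The first is the first-order inequality at a Nash optimum, also known as proportional fairness \cite{Kel97}.
The second is that the arrival of one agent reduces the Nash product of the others by a factor of at most $e$, an estimate that goes back to \cite{CGG13}.
The third is a passage from products to sums, using Jensen's inequality and a bound on the exponential function.
Our proof replaces all three by the two displays \eqref{eq:honest} and \eqref{eq:liar}.

For homogeneous items, incentive ratios were first studied in Fisher markets.
There the bound $2$ is known for Leontief, linear, and gross substitutes utilities \cite{CDZ11,CDZZ12,CDTZ16}.
Bounds that improve linearly with the manipulator's budget appear in \cite{CDTZ16}, so we claim no novelty for the value $2-1/n$ in that setting.

The tools that we use are old.
Averaging two allocations is the standard way to show that Nash-optimal utilities are unique.
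Combining the optimality inequalities of two nearby problems is the familiar revealed-preference argument.
Our contribution is the observation that one symmetric step of the right size proves the theorem.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{BTWY23}.
The cake is $[0,1]$, and the agents are $N=\{1,\ldots,n\}$.
Agent $i$ has a \emph{density function} $f_i:[0,1]\to\R_{\geq 0}$ and values a set $S$ at $v_i(S)=\int_S f_i(x)\,dx$.
Except in Section~\ref{sec:general}, density functions are \emph{piecewise constant} with finitely many breakpoints.
Every true or reported density function has a positive integral.
(In \cite{BTWY23}, an agent who values nothing is removed, so such a report cannot help.)
A false report of agent $i$ is written $f_i'$, and its valuation is written $v_i'$.

An \emph{allocation} $A=(A_1,\ldots,A_n)$ consists of pairwise disjoint bundles, each a finite union of intervals.
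Sets of measure zero are ignored throughout.
With \emph{free disposal}, every allocation is \emph{feasible}.
Without it, only the allocations that cover the cake are feasible.
A \emph{mechanism} $M$ maps each profile $(f_1,\ldots,f_n)$ to a feasible allocation, whose $i$-th bundle is $M_i(f_1,\ldots,f_n)$.

\begin{definition}[Incentive Ratio]
The \emph{incentive ratio of $M$ for $n$ agents} is
\[
\sup_{f_1,\ldots,f_n}\ \sup_{i\in N}\ \sup_{f_i'}\
\frac{v_i(M_i(f_1,\ldots,f_i',\ldots,f_n))}{v_i(M_i(f_1,\ldots,f_i,\ldots,f_n))}.
\]
The \emph{incentive ratio of $M$} is the supremum of this quantity over $n$.
\end{definition}

\subsection{Maximum Nash Welfare}

The \emph{Nash product} of an allocation $A$ is $\prod_{i\in N}v_i(A_i)$.
A feasible allocation that maximizes it is an \emph{MNW allocation}.
The MNW mechanism returns one for the reported profile, with ties broken in any way.

Cut the cake into finitely many intervals on which all density functions of the profile are constant.
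The Nash product is a continuous function of the lengths that the agents receive from these intervals, so a maximizer exists.
Sharing every interval equally gives a positive product.
Hence every agent has a positive reported value in every MNW allocation.

\section{Incentive Guarantees of the MNW Mechanism}\label{sec:main}

This section proves the main theorem of \cite{BTWY23}, which is Theorem~3.1 there.

\begin{theorem}\label{thm:main}
For piecewise constant density functions, the MNW mechanism has incentive ratio $2$.
This holds for every tie-breaking rule, both with and without free disposal.
\end{theorem}

The proof uses one construction.

\begin{definition}[Mixture]\label{def:mix}
Fix a profile, two feasible allocations $A$ and $A'$, and $t\in(0,1)$.
Cut the cake at all breakpoints of the profile and at all endpoints of the intervals in $A$ and $A'$.
From each resulting interval, give the left $1-t$ fraction to its owner in $A$, and the rest to its owner in $A'$.
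If there is no such owner, discard that part.
We call the resulting allocation $B$ the \emph{$t$-mixture of $A$ toward $A'$}.
\end{definition}

If $A$ and $A'$ cover the cake, then so does $B$.
Thus $B$ is feasible in either model.
Since the density functions are constant on each of the intervals,
\begin{equation}\label{eq:mix}
v_i(B_i)=(1-t)\,v_i(A_i)+t\,v_i(A_i')\qquad\text{for all } i\in N.
\end{equation}
We can now prove the upper bound.

\begin{lemma}\label{lem:upper}
With or without free disposal, the incentive ratio of the MNW mechanism is at most~$2$.
\end{lemma}

\begin{proof}
Let the manipulator be agent $1$.
Write $W$ and $W'$ for the Nash products under the profiles $(f_1,f_2,\ldots,f_n)$ and $(f_1',f_2,\ldots,f_n)$.
Let $A$ and $A'$ be any feasible maximizers of $W$ and $W'$, respectively.
Suppose that $v_1(A_1')>2v_1(A_1)$.
As $v_1(A_1)>0$, there is $t\in(0,1)$ with
\begin{equation}\label{eq:step}
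(1-t)\,v_1(A_1')=2\,v_1(A_1).
\end{equation}
Let $B$ be the $t$-mixture of $A$ toward $A'$ for the first profile, and let $B'$ be the $t$-mixture of $A'$ toward $A$ for the second.

Each agent $i\geq 2$ has the same valuation in both profiles, so \eqref{eq:mix} gives
\begin{equation}\label{eq:honest}
v_i(B_i)\,v_i(B_i')
= v_i(A_i)\,v_i(A_i')+t(1-t)\bigl(v_i(A_i)-v_i(A_i')\bigr)^2
\geq v_i(A_i)\,v_i(A_i').
\end{equation}
For agent $1$, \eqref{eq:mix} gives $v_1'(B_1')\geq(1-t)\,v_1'(A_1')$.
Using \eqref{eq:step} and $(1-t)^2+2t=1+t^2$, we obtain
\begin{equation}\label{eq:liar}
\begin{aligned}
v_1(B_1)\,v_1'(B_1')
&\geq \bigl((1-t)\,v_1(A_1)+t\,v_1(A_1')\bigr)(1-t)\,v_1'(A_1')\\
&=(1+t^2)\,v_1(A_1)\,v_1'(A_1').
\end{aligned}
\end{equation}
Multiplying over all agents yields
\[
W(B)\,W'(B')\geq(1+t^2)\,W(A)\,W'(A')>W(A)\,W'(A').
\]
This contradicts $W(B)\leq W(A)$ and $W'(B')\leq W'(A')$.
\end{proof}

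It remains to show that the factor $2$ cannot be improved.
Letting $n\to\infty$ in the next lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:lower}
With or without free disposal, and for every tie-breaking rule, the incentive ratio of the MNW mechanism for $n\geq2$ agents is at least $2-1/n$.
\end{lemma}

\begin{proof}
Rescale the cake to $[0,n]$.
Agent $1$ has density $1$ everywhere, so his utility is the length of his bundle.
Every other agent has density $0$ on $[0,1]$ and $1$ on $(1,n]$.
Let agent $1$ report density $\epsilon\in(0,1]$ on $[0,1]$ and $1$ on $(1,n]$.
The truthful report is the case $\epsilon=1$.

Put $u=(n-1+\epsilon)/n\leq1$.
In any allocation the reported values sum to at most $n-1+\epsilon=nu$, with equality only if nothing is discarded and agent $1$ receives all of $[0,1]$.
We can make every reported value equal to $u$, by giving each agent $i\geq2$ a length $u$ of $(1,n]$ and giving agent $1$ the rest of the cake.
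By the AM--GM inequality and its equality case, every reported value therefore equals $u$ in every MNW allocation.

In such an allocation the sum is $nu$.
So each agent $i\geq2$ holds exactly a length $u$, and agent $1$ holds the remaining length $n-(n-1)u$.
This length is $1$ when $\epsilon=1$, and it tends to $n-(n-1)^2/n=2-1/n$ as $\epsilon\to0$.
\end{proof}

\section{The Exact Ratio and General Valuations}\label{sec:general}

In this section we sharpen the upper bound by letting the step $t$ tend to zero.
We also treat the \emph{general model}, in which density functions are arbitrary nonnegative integrable functions with a positive integral, and bundles are measurable sets.

For such density functions, the vectors $(v_1(A_1),\ldots,v_n(A_n))$ given by measurable partitions of the cake form a compact convex set \cite{DS61}.
Thus MNW allocations exist in the general model.
Their Nash product is positive, as one sees by averaging the $n$ vectors in which one agent takes everything.

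\begin{theorem}\label{thm:exact}
In the model of Section~\ref{sec:prelim} and in the general model, the incentive ratio of the MNW mechanism for $n\geq2$ agents is exactly $2-1/n$.
This holds for every tie-breaking rule, both with and without free disposal.
\end{theorem}

We need \eqref{eq:mix} only as an inequality, which cut-and-choose provides in both models.

\begin{lemma}\label{lem:choose}
In either model, fix a profile and feasible allocations $A$ and $A'$.
Let $t=1/k$ for an integer $k\geq2$.
Then some feasible allocation $B$ satisfies $v_i(B_i)\geq(1-t)\,v_i(A_i)+t\,v_i(A_i')$ for all $i\in N$.
\end{lemma}

\begin{proof}
Under free disposal, regard the discarded cake as the bundle of an extra agent with density $1$.
We may then assume that $A$ and $A'$ cover the cake, so the sets $C_{ij}=A_i\cap A_j'$ partition it.
Since $x\mapsto v_i(C_{ij}\cap[0,x])$ is continuous, $k-1$ cuts split $C_{ij}$ into $k$ parts of equal value to agent $i$.
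Give agent $j$ a part that he values most, and give the other parts to agent $i$.
Doing this for all pairs $(i,j)$, including $i=j$, gives an allocation $B$ of the whole cake with
\[
v_i(B_i)\geq(1-t)\sum_j v_i(C_{ij})+t\sum_j v_i(C_{ji})=(1-t)\,v_i(A_i)+t\,v_i(A_i').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The proof of Lemma~\ref{lem:lower} applies unchanged to measurable bundles, which gives the lower bound in both models.

For the upper bound, let $A$ and $A'$ be MNW allocations for $(f_1,f_2,\ldots,f_n)$ and $(f_1',f_2,\ldots,f_n)$.
Put $r_i=v_i(A_i')/v_i(A_i)$, and note that $r_i>0$ for $i\geq2$.
Apply Lemma~\ref{lem:choose} to $(A,A')$ under the first profile and to $(A',A)$ under the second.
By the maximality of $A$ and $A'$, and since $v_1'(A_1)\geq0$, every $t=1/k$ with $k\geq2$ satisfies
\[
\prod_{i=1}^n(1-t+t\,r_i)\leq1
\qquad\text{and}\qquad
(1-t)\prod_{i=2}^n\Bigl(1-t+\frac{t}{r_i}\Bigr)\leq1.
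\]
Both left-hand sides are polynomials in $t$ with constant term $1$.
Letting $k\to\infty$ shows that their linear coefficients are at most $0$.
This gives the usual proportional fairness inequalities, in the form
\[
\sum_{i=2}^n r_i\leq n-r_1
\qquad\text{and}\qquad
\sum_{i=2}^n\frac1{r_i}\leq n.
\]
By the Cauchy--Schwarz inequality, the product of these two sums is at least $(n-1)^2$.
Hence $(n-1)^2\leq n(n-r_1)$, that is, $r_1\leq2-1/n$.
\end{proof}

\section{Discussion and Future Directions}

We have derived the incentive ratio of the MNW mechanism from one symmetric exchange between two optimal allocations.
The cake enters the upper bound only through \eqref{eq:mix}.
This explains why moving breakpoints cannot push a manipulator past the factor $2$: the mixtures are built after both reports are fixed.
It also explains why free disposal plays no role, as mixing two complete allocations wastes nothing.

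The proof of Lemma~\ref{lem:upper} handles coalitions as well.
Suppose that every member $i$ of a nonempty group of liars more than doubles his utility.
Choose $t\in(0,1)$ with $(1-t)\,v_i(A_i')\geq2v_i(A_i)$ for all members.
Each of them then contributes a factor of at least $1+t^2$, as in \eqref{eq:liar}, and the same contradiction follows.
This is the cake cutting counterpart of \cite[Remark~1]{ALV26}.

Mixing does increase the number of pieces in a bundle, so our argument does not apply when bundles must be connected.
It would be interesting to know which guarantees survive when Nash welfare is maximized subject to a limit on the number of cuts.

\end{document}
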